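\documentclass[preprint,aps]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Sp}{{\rm Sp}}
\newcommand{\OSp}{{\rm OSp}}
\newcommand{\spl}{{\rm sp}}
\newcommand{\Reach}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\done}{\hfill$\square$}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Robust Traps in Optimal Control Landscapes on the Symplectic Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Frobenius distance to a target on the symplectic group $\Sp(2N,\R)$ has a
single local minimum. This has led to the expectation that a local search over
unconstrained control fields succeeds for almost every controllable system of
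oscillators. This paper shows that the expectation is false. For every
$N\geq2$ there is a nonempty open set of controllable single-field systems
whose landscapes contain a trapping basin for every target and every
sufficiently long final time. The error is exponentially large throughout the
basin. The open set can be chosen so that the basin captures all fields within
a prescribed fluence of a constant field, and so that escape requires raising
the error by a prescribed factor. Every finite linear parametrization of the
field that includes the constants has a true local minimum there. Basins also
occur on an open set of systems that can produce every gate in every positive
time. Two generic control fields remove them.
\end{abstract}

\maketitle

\section{Introduction}

Optimal control fields are usually computed by local search. The outcome
depends on the global shape of the cost as a function of the field, which is
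called the control landscape. Landscape theory \cite{RHR} first studies the
cost on the group of propagators. It then transfers the conclusions to the
space of fields, assuming that the system is controllable, that the fields are
unconstrained, and that singular controls can be ignored.

Wu, Chakrabarti and Rabitz \cite{WCR} carried out the first step for the
symplectic group, which describes linear classical mechanics and Gaussian
quantum gates. They showed that the squared distance to a symplectic target
has no false minimum, and inferred that searches for control fields should be
unobstructed. A companion paper gave numerical support and left singular
controls for later study \cite{WCR2}. Simulations of classical phase-space
control also found no traps \cite{JoeWong}. Traps of various orders are known
for finite-level quantum systems with special Hamiltonians or targets
\cite{PT,FS}, and for uncontrollable systems \cite{WHR}. Such cases are often
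regarded as exceptional. It has been argued that almost all landscapes are
free of traps, both for finite-level systems \cite{RRW} (see the objections in
\cite{Zhdanov}) and for much wider classes of dynamics \cite{RR}. A claim
about almost all systems cannot be refuted by isolated examples.

The problem considered here is the one posed in \cite{WCR2}. The propagator
obeys
\begin{equation}\label{sys}
\dot S_u=(A+u(t)B)S_u,\qquad S_u(0)=I,\qquad A,B\in\spl(2N,\R),
\end{equation}
and the cost of a field $u\in L^2(0,T)$ is
\begin{equation}\label{cost}
\J(u)=\|S_u(T)-W\|^2,\qquad W\in\Sp(2N,\R),
\end{equation}
in the Frobenius norm. There is no bound on amplitude or bandwidth. We call a
nonempty open set $\Omega\subset L^2(0,T)$ a \emph{trapping basin} if
\[
0<\inf_\Omega\J<\inf_{\partial\Omega}\J .
\]
A continuous search path that starts in $\Omega$ and keeps its cost below the
rim value $\inf_{\partial\Omega}\J$ cannot approach the target. This applies
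to the gradient flow in any metric, started below the rim.

We prove that for every $N\geq2$ there is a nonempty \emph{open} set of pairs
$(A,B)$ with two properties. Every gate can be produced exactly at every time
$T\geq T_0$. Nevertheless, \emph{every} target has a trapping basin at all
sufficiently long times, and the ratio of the rim to the starting cost can be
made as large as desired (Theorems \ref{basin} and \ref{control}). With a
smaller ratio, basins occur even when every gate can be produced in
arbitrarily short time (Theorem \ref{strong}). To our knowledge these are the
first traps of controllable systems with unconstrained fields that survive all
small perturbations of the Hamiltonians, all changes of the target, and
arbitrarily long control times.

The mechanism relies on noncompactness. Relative to a dominant unstable mode,
all other modes appear damped. The logarithm of the terminal cost then behaves
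like a running cost for a damped system, and a strict local minimum of such a
cost is stable uniformly in $T$. The local optimality of singular arcs is a
classical subject \cite{BK}. Our coordinates are a form of the Goh
transformation \cite{Goh}, and Section VI uses a storage function in the sense
of Willems \cite{Willems}. The controllability arguments adapt methods of
Jurdjevic and Kupka \cite{JK} and of San Martin and Tonelli \cite{SMT}.

Section II collects the facts used later. Section III derives a canonical form
for the dynamics near an unstable mode. Section IV constructs the basins, and
Section V proves that the same systems are controllable. Section VI treats
stronger control resources. Section VII works out a two-mode example, and
Section VIII concludes.

\section{Preliminaries on symplectic control systems}

Write $G=\Sp(2N,\R)$ and $K=\OSp(2N,\R)=G\cap O(2N)$. A quadratic Hamiltonian
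$\frac12z^TMz$ in $z=(q,p)$ is identified with its generator $JM$, where $J$
is the standard symplectic matrix. The Hamiltonians of $A$ and $B$ are denoted
by $H_0$ and $H_1$. Let $\Reach(T)$ be the set of all $S_u(T)$, and introduce
the semigroups
\[
\Gamma=\bigcup_{T\geq0}\Reach(T)\subset G,\qquad
\Sigma=\{(S,T):S\in\Reach(T),\ T\geq0\}\subset G\times\R .
\]
The system is \emph{controllable} if $\Gamma=G$. It satisfies the \emph{rank
condition} if $A$ and $B$ generate $\spl(2N,\R)$. In that case $(A,1)$ and
$(B,0)$ generate the Lie algebra of $G\times\R$, because $\spl(2N,\R)$ equals
its own commutator algebra. The following facts are known.

\begin{property}\label{interior}
Under the rank condition, the interior $\Gamma^\circ$ is dense in $\Gamma$,
and $\overline\Gamma\,\Gamma^\circ\subset\Gamma^\circ$. The same holds for
$\Sigma$ {\rm\cite{JS,Jurdjevic}}.
\end{property}

\begin{property}\label{generic}
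The rank condition holds on an open dense set of pairs {\rm\cite{Kuranishi}}.
If it holds and $H_0$ is positive definite, the system is controllable
{\rm\cite{JS,Genoni}}.
\end{property}

\begin{property}\label{wedge}
Let $\mathfrak w$ consist of the pairs $(X,\tau)$ such that
$(e^{tX},t\tau)\in\overline\Sigma$ for all $t\geq0$. It is a closed convex
cone containing $(A,1)$ and $(\pm B,0)$. The set
$\mathfrak z=\{X:(\pm X,0)\in\mathfrak w\}$ is a Lie algebra, and conjugation
by $e^X$ preserves $\mathfrak w$ when $X\in\mathfrak z$
{\rm\cite{JK,Jurdjevic}}.
\end{property}

\begin{property}\label{kinematic}
Every element of $G$ has a singular value decomposition $UDV$ with $U,V\in K$
and $D$ positive, diagonal and symplectic. The only local minimum of
$\|S-W\|^2$ on $G$ is $S=W$ {\rm\cite{WCR}}.
\end{property}

The largest real part of an eigenvalue of $X$ is denoted by $\alpha(X)$. We
shall often use the functions
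\begin{equation}\label{ws}
w(h)=\cosh2h-1,\qquad s(h)=|\sinh2h|,\qquad
2h^2\leq w\leq s\leq w+\sqrt{2w}.
\end{equation}

\section{Canonical form of the dynamics near an unstable mode}

Call $(A^0,B^0)$ a \emph{reference system} if it has the following properties.
\begin{itemize}
\item[(R1)] There is a unit vector $v_0$ with $A^0v_0=(A^0)^Tv_0=v_0$, and the
vector $b=B^0v_0=(B^0)^Tv_0$ is nonzero and orthogonal to $v_0$.
\item[(R2)] The number $1$ is a simple eigenvalue of both $A^0$ and $B^0$, and
all their other eigenvalues have real part less than $1$.
\item[(R3)] The eigenvalue of $A^0+uB^0$ that equals $1$ at $u=0$ has nonzero
second derivative there. Moreover $\alpha(\Pi_0A^0)<1$, where $\Pi_0$ is the
orthogonal projection onto $\{v_0,b\}^\perp$.
\end{itemize}
Let $(A,B)$ be any pair with $\|A-A^0\|+\|B-B^0\|\leq\eps$, where $\eps>0$ is
small. Positive constants $c,C,\gamma$, and those implicit in $O(\cdot)$,
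depend only on the reference system. In particular they do not depend on $T$.

By (R1), the eigenvalue in (R3) is stationary at $u=0$. The implicit function
theorem gives a constant field $u_*=O(\eps)$ at which the dominant eigenvalue
of $A+uB$ is stationary, with value $\lambda=1+O(\eps)$. Also, $B$ has simple
eigenvalues $\pm\beta$ with $\beta=1+O(\eps)$. In the estimates we replace
$(A,B,u)$ by $(A+u_*B,\,B/\beta,\,\beta(u-u_*))$, which leaves the propagator
unchanged. There are then a column $v=v_0+O(\eps)$ and a row
$\ell=v_0^T+O(\eps)$ satisfying the exact relations
\begin{equation}\label{eig}
Av=\lambda v,\qquad \ell A=\lambda\ell,\qquad \ell v=1,\qquad \ell Bv=0.
\end{equation}
The last one expresses stationarity. It yields upper bounds that are uniform
in time.

\begin{lemma}\label{upper}
For every field, $\|S_u(T)\|\leq Ce^{\lambda T+C\|u\|_2^2}$. If
$\|u\|_2\leq1$, then
\[
\|e^{-\lambda T}S_u(T)-v\ell\|\leq C(\|u\|_2+e^{-\gamma T}).
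\]
\end{lemma}

\p f
Write $e^{-\lambda t}S_u(t)x_0=av+y$, where $|x_0|=1$ and $\ell y=0$. By
(\ref{eig}),
\[
\dot a=u\,\ell By,\qquad \dot y=(A-\lambda)y+u(I-v\ell)B(av+y).
\]
Since $\alpha(A^0-v_0v_0^T)<1$, there is a fixed inner product in which
$\langle(A-\lambda)y,y\rangle\leq-\gamma|y|^2$ on $\ker\ell$. In that inner
product $Q=a^2+|y|^2$ satisfies
\[
\tfrac12\dot Q\leq-\gamma|y|^2+C|u||y|\sqrt Q\leq Cu^2Q,
\]
which proves the first bound. If $\|u\|_2\leq1$, then $Q\leq C$, and so
\[
|y(t)|\leq Ce^{-\gamma t}+C\int_0^te^{-\gamma(t-\tau)}|u(\tau)|\,d\tau .
\]
Hence $|y(T)|\leq C(e^{-\gamma T}+\|u\|_2)$ and $\|y\|_2\leq C$. The latter
gives $|a(T)-\ell x_0|\leq C\|u\|_2$. \done

Lower bounds require more care, since the field may contain arbitrarily strong
pulses. We therefore factor out the motion generated by $B$. Let $P_\pm$ be
the spectral projections of $B$ for $\pm1$. The rest of its spectrum is
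enclosed by a fixed contour in the strip $|{\rm Re}\,z|<1$, and
\[
e^{hB}=e^hP_++e^{-h}P_-+\frac1{2\pi i}\oint e^{hz}(z-B)^{-1}dz .
\]
It follows that, for all real $h$,
\begin{equation}\label{expB}
\|e^{hB}\|\leq Ce^{|h|},\qquad \|e^{hB}-e^{hB^0}\|\leq C\eps e^{|h|}.
\end{equation}
Define
\[
A_h=e^{-hB}Ae^{hB},\qquad \phi(h)=\ell A_hv,\qquad
\Pi=I-v\ell-\frac{Bv\,\ell B}{\ell B^2v},
\]
and let $A^0_h$ and $\phi_0$ be the corresponding reference quantities. The
matrix $\Pi=\Pi_0+O(\eps)$ projects onto $\ker\ell\cap\ker\ell B$ and
annihilates $v$ and $Bv$.

By (\ref{expB}), the first two $h$-derivatives of $A_h$ are $O(\cosh2h)$, and
those of $A_h-A^0_h$ are $O(\eps\cosh2h)$. By (\ref{eig}), $\phi(0)=\lambda$,
$\phi'(0)=0$ and $\Pi Av=0$. Integration from $h=0$ gives
\begin{gather}
\|A_h-A\|\leq Cs,\qquad \|A_h-A-h[A,B]\|\leq Cw,\label{est1}\\
|(\phi-\lambda)-(\phi_0-1)|\leq C\eps w,\qquad |\Pi A_hv|\leq C\chi s.
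\label{est2}
\end{gather}
Here $\chi=1$ in general. We may take $\chi=\eps$ if $A^0$ and $B^0$ preserve
the plane spanned by $v_0$ and $b$, because then $\Pi_0A_h^0v_0\equiv0$.

For $\eta$ in the range of $\Pi$ with $|\eta|<\delta$, put
\[
\xi=v+\eta,\qquad f=\ell A_h\xi,\qquad
g=\frac{\ell BA_h\xi}{\ell B^2\xi}.
\]
The constant $\delta$ is chosen so small that $\ell B^2\xi\geq|b|^2/2$. The
canonical form of the dynamics is
\begin{equation}\label{canon}
\dot h=u+g,\qquad \dot\eta=(A_h-gB-f)\xi,\qquad \dot r=fr,
\end{equation}
with $h(0)=0$, $\eta(0)=0$ and $r(0)=1$. Both $\ell$ and $\ell B$ annihilate
the expression for $\dot\eta$, so $\eta$ stays in the range of $\Pi$. Direct
differentiation shows that, as long as the solution exists,
\begin{equation}\label{rep}
S_u(t)v=r\,e^{hB}(v+\eta).
\end{equation}
The field enters only the equation for $h$. Equations (\ref{eig}) and
(\ref{est1}) give
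\begin{equation}\label{f}
f=\phi(h)+\ell(A_h-A)\eta,\qquad |f-\lambda|\leq Cs,\qquad
|g|\leq C(s+|\eta|).
\end{equation}
Applying $\Pi$ to the equation for $\eta$, we obtain
\begin{equation}\label{eta}
\dot\eta=\Pi A_hv+(\Pi A-\lambda)\eta+O\big((s+|\eta|)|\eta|\big).
\end{equation}
The next lemma shows that these coordinates remain valid until the
\emph{action} $\int w(h(t))\,dt$ exceeds a fixed level, however long that
takes.

\begin{lemma}\label{action}
There is a constant $C_0$ with the following property. Let $\delta$ and $\eps$
be small, and let $L>0$ satisfy $C_0\chi\sqrt L\,e^{C_0L}<\delta$. Then the
solution of (\ref{canon}) exists up to time $T$ or until the action reaches
$2L$, whichever comes first. On that interval
\begin{equation}\label{etabound}
\|\eta\|_\infty+\|\eta\|_2\leq C_0\chi\sqrt L\,e^{C_0L}.
\end{equation}
The action $E(u)\in[0,2L]$ at the end of the interval is continuous under weak
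convergence of sequences in $L^2(0,T)$, and $E(0)=0$.
\end{lemma}

\pf
By (R3) there is a fixed inner product in which
$\langle(\Pi_0A^0-I)y,y\rangle\leq-2\gamma|y|^2$. Let $\rho$ be the norm of
$\eta$ in it. From (\ref{est2}) and (\ref{eta}),
\[
\dot\rho\leq\big(-2\gamma+C(\eps+\delta+s)\big)\rho+C\chi s
\leq(-\gamma+C'w)\rho+C\chi s .
\]
The second step uses $Cs\leq\gamma/2+C'w$, which follows from (\ref{ws}).
While the action is at most $2L$, Gronwall's inequality gives
\[
\rho(t)\leq C\chi e^{2C'L}\int_0^te^{-\gamma(t-\tau)}
\big(w+\sqrt{2w}\big)\,d\tau .
\]
Here $\|w\|_1\leq2L$ and $\|\sqrt{2w}\|_2\leq2\sqrt L$, so Young's convolution
inequality proves (\ref{etabound}). Thus $|\eta|$ stays a fixed amount below
$\delta$. Also $|h|\leq\int(|u|+|g|)$ stays bounded by (\ref{f}). The solution
therefore continues as claimed.

If $u_n\to u$ weakly, the primitives $\int_0^tu_n$ converge uniformly. In the
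variables $h-\int_0^tu$ and $\eta$, the equations depend smoothly on the
primitive and do not contain $u$ itself. The solutions consequently converge
uniformly on the closed interval that defines $E(u)$, and $E(u_n)\to E(u)$.
For $u=0$ the solution has $h=0$ and $\eta=0$. \done

Our basins will be the open sets
\begin{equation}\label{Omega}
\Omega=\{u:E(u)<L\},\qquad\text{for which}\qquad
\partial\Omega\subset\{u:E(u)=L\}.
\end{equation}
They do not depend on the target.

\section{Topology analysis of weakly coupled systems}

Take as reference one unstable mode, uncoupled from the other $N-1$ modes:
\begin{equation}\label{ref}
A^0=\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus A',\qquad
B^0=\begin{pmatrix}1&0\\0&-1\end{pmatrix}\oplus B'.
\end{equation}
The first mode has Hamiltonian $\frac12(p_1^2-q_1^2)+uq_1p_1$ and grows at the
rate $\sqrt{1+u^2}$ under a constant field. We assume that it is dominant for
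very weak and for very strong constant fields:
\begin{equation}\label{H1}
\alpha(A')<1,\qquad \alpha(B')<1 .
\end{equation}
Then (R1)--(R3) hold with $v_0=(1,1)/\sqrt2$ and $b=(1,-1)/\sqrt2$ in the first
mode. We have $\chi=\eps$ and
\[
\phi_0(h)=\cosh2h=1+w(h).
\]
Any action spent by the field is therefore added to the logarithm of the
growth. On the other hand, by Lemma \ref{action}, the remaining modes cannot
interfere until the action is of order $\log(1/\eps)$. Together these
observations give the main result.

\begin{theorem}\label{basin}
Assume (\ref{ref}) and (\ref{H1}). There are $a,c,C,\eps_0>0$ such that the
following holds for $0<\eps\leq\eps_0$ and every pair $(A,B)$ within distance
$\eps$ of $(A^0,B^0)$. Let $u_*=O(\eps)$ and $\lambda=1+O(\eps)$ be as in
Section III. For every $W\in G$ and every $T$ with $e^{\lambda T}\geq C\|W\|$,
the landscape (\ref{cost}) has a trapping basin $\Omega$ such that
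\begin{enumerate}
\item $\J\geq ce^{2\lambda T}$ on $\Omega$;
\item $\Omega$ contains the ball
$\mathcal B=\{u:\|u-u_*\|_2^2\leq c\log(1/\eps)\}$;
\item $\inf_{\partial\Omega}\J\geq\eps^{-a}\sup_{\mathcal B}\J$.
\end{enumerate}
\end{theorem}

\pf
We use the normalized field, so that $\mathcal B$ is centered at zero. Take
$L=a\log(1/\eps)$ with $a=1/(4C_0)$. For small $\eps$ the right side of
(\ref{etabound}) is at most $\sqrt\eps$, and Lemma \ref{action} applies.

Suppose $E(u)\leq L$. By (\ref{est1}), (\ref{est2}) and (\ref{f}),
\[
\log r(T)\geq\lambda T+(1-C\eps)E(u)-C\int_0^Ts|\eta|\,dt .
\]
The last integral is at most $\sqrt\eps\,(L+\sqrt{2L})$. Hence
$\log r(T)\geq\lambda T+E(u)-1$ for small $\eps$. Both $P_+\xi$ and $P_-\xi$
have norm close to $1/\sqrt2$, and $P_\pm e^{hB}\xi=e^{\pm h}P_\pm\xi$. Thus
$|e^{hB}\xi|\geq c$ for every $h$, and (\ref{rep}) gives
\begin{equation}\label{lower}
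\|S_u(T)\|\geq c\,e^{\lambda T+E(u)}\qquad\text{whenever }E(u)\leq L .
\end{equation}

Choose the constant in the definition of $\mathcal B$ small, and then $\eps_0$
small. Lemma \ref{upper} and (\ref{lower}) show that
\[
\|S_u(T)\|\leq\tfrac12e^{\lambda T+L/4}\ \text{ on }\mathcal B,\qquad
\|S_u(T)\|\geq2e^{\lambda T+3L/4}\ \text{ on }\{E=L\}.
\]
The connected set $\mathcal B$ contains $0$ and misses $\{E=L\}$, so it lies
in the set $\Omega$ of (\ref{Omega}). By (\ref{lower}) and the hypothesis on
$T$, we have $\|W\|\leq\frac12\|S_u(T)\|$ on $\{E\leq L\}$. On this set
$\sqrt\J$ is therefore within a factor $2$ of $\|S_u(T)\|$, which proves the
first assertion. It also gives $\J\leq e^{2\lambda T+L/2}$ on $\mathcal B$ and
$\J\geq e^{2\lambda T+3L/2}$ on $\{E=L\}$. The ratio of these bounds is
$e^L=\eps^{-a}$. \done

We do not assert that the infimum over $\Omega$ is attained in $L^2$, since a
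minimizing sequence may develop impulses. It is attained under either of the
usual numerical formulations.

\begin{corollary}\label{minima}
In the setting of Theorem \ref{basin}, the basin contains a local minimizer of
each of the following problems:
\begin{enumerate}
\item $\J$ restricted to any finite-dimensional subspace
$\mathcal P\subset L^2(0,T)$ that contains the constants;
\item $\J(u)+\nu\|u\|_2^2$ on $L^2(0,T)$, for any $0<\nu\leq1$.
\end{enumerate}
\end{corollary}

\pf
On $\{E\leq L\}$ the primitive of the normalized field is $h-\int_0^tg$. It is
bounded in $L^2(0,T)$ by (\ref{ws}) and (\ref{f}). Taking primitives is
injective on $\mathcal P$, so $\mathcal P\cap\{E\leq L\}$ is compact. The
minimum of $\J$ on this set is at most its value at $u_*$, and hence is
attained where $E<L$.

For the second problem, a minimizing sequence in $\{E\leq L\}$ has a weakly
convergent subsequence. Both $E$ and $\J$ are continuous along it, so the
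limit is a minimizer. The penalty at $u_*$ is $O(\eps^2T)$, which is smaller
than the gap to $\{E=L\}$. Again the minimizer has $E<L$. \done

The first case includes piecewise constant pulses with any number of steps and
no amplitude bound.

\section{Controllability of the trapped systems}

A basin is significant only if the target can be reached. We add a hypothesis
saying that the other modes can outgrow the first at some intermediate field:
\begin{equation}\label{H2}
\begin{gathered}
(A',B')\text{ is controllable on }\Sp(2N-2,\R),\\
\alpha(A'+u_1B')>\sqrt{1+u_1^2}\quad\text{for some }u_1\in\R .
\end{gathered}
\end{equation}
We use the following criterion. It belongs to the theory of \cite{SMT}, and a
proof is included in the Appendix.

\begin{lemma}\label{criterion}
Assume the rank condition. Suppose that for each $k=1,\dots,N$ there is
$S_k\in\Gamma$ such that the spectral radius of the exterior power
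$\Lambda^kS_k$ is not an eigenvalue of $\Lambda^kS_k$. Then $\Gamma=G$.
\end{lemma}

The condition on $S_k$ is open, so it can be checked in the uncoupled system.

\begin{theorem}\label{control}
Assume (\ref{ref}), (\ref{H1}) and (\ref{H2}). Every pair sufficiently close
to $(A^0,B^0)$ that satisfies the rank condition has a time $T_0$ such that
$\Reach(T)=G$ for all $T\geq T_0$. Reference systems of this kind exist for
every $N\geq2$. Consequently, for each small $\eps$, the conclusions of
Theorem \ref{basin} hold on a nonempty open set of systems for which
$\min\J=0$ for every target and every $T\geq T_0$.
\end{theorem}

\pf
In the uncoupled system, the propagator of the first mode has positive entries
for $T>0$. For positive $q_1,p_1$ we have
$\frac d{dt}(q_1p_1)=q_1^2+p_1^2\geq2q_1p_1$. Its Perron eigenvalue is
therefore at least $e^T$.

Steer the other modes to a diagonal matrix with eigenvalues $-N,N-1,\dots,2$
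and their reciprocals, first waiting long enough that $e^T>N$. The $k$
eigenvalues of largest modulus of the full propagator then have negative
product for $2\leq k\leq N$, and all moduli are distinct. This provides
$S_2,\dots,S_N$.

For $k=1$, steer the other modes to $-I$ and then apply $u_1$ for a time $t$.
By (\ref{H2}), for large $t$ all eigenvalues of maximal modulus belong to the
block $-e^{t(A'+u_1B')}$. Outside a countable set of times, this block has no
positive eigenvalue. This provides $S_1$. The same fields work for all nearby
pairs, and Lemma \ref{criterion} gives $\Gamma=G$.

It remains to fix the time. Multiplying a point of $\Sigma^\circ$ by a suitable
point of $\Sigma$, we find $(I,\tau)\in\Sigma^\circ$ for some $\tau$. Powers of
a neighborhood of $I$ eventually cover the compact group $K$, so
$K\times\{T_1\}\subset\Sigma^\circ$ for some $T_1$.

Write $e^{hB}=UDV$, with the largest singular value in the first mode. This
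value ranges over $[1,\infty)$ as $h$ varies. If $R\in K$ is the quarter turn
in modes $2,\dots,N$, then $DRDR^{-1}$ squeezes only the first mode, by any
desired amount. After permuting modes, Property \ref{kinematic} expresses every
element of $G$ as an alternating product of $2N+1$ elements of $K$ and $2N$
factors $e^{hB}$. Since $(e^{hB},0)\in\overline\Sigma$, Property
\ref{interior} gives $\Reach(T_0)=G$ for $T_0=(2N+1)T_1$. For later times,
$\Reach(T)\supset e^{(T-T_0)A}\Reach(T_0)=G$.

To construct a reference system, start with
\[
H_0'=\tfrac12(q_2^2+5p_2^2)+\tfrac12\sum_{j\geq3}(q_j^2+p_j^2),\qquad
H_1'=-\tfrac32(q_2^2+p_2^2).
\]
Then $\alpha(A')=\alpha(B')=0$ and $\alpha(A'+B')=2>\sqrt2$. A small generic
perturbation preserves the required inequalities, and makes the subsystem
controllable by Property \ref{generic}. The last assertion follows because the
rank condition for the full system is open and dense. \done

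In particular, the minima in Corollary \ref{minima} are not global once
$\mathcal P$ approximates an exact solution well enough, or once $\nu$ is
small enough.

\section{Landscape topology under stronger control resources}

\subsection{Controllability in arbitrarily short time}

One might attribute the preceding basins to the long time needed to control a
weakly coupled system. We now exhibit basins for systems with $\Reach(T)=G$
for every $T>0$. Consider
\begin{equation}\label{ref2}
\begin{aligned}
H_0&=q_1p_1+\tfrac12\sum_{j\geq2}(q_j^2+p_j^2),\\
H_1&=-\tfrac12(p_2-q_2)(p_2-3q_2)+\kappa(q_1p_2+q_2p_1).
\end{aligned}
\end{equation}
At $\kappa=0$ the control acts only on the second mode, through the matrix
$\left(\begin{smallmatrix}2&-1\\3&-2\end{smallmatrix}\right)$, whose square is
$I$. For small $\kappa>0$, let $A^0$ be the generator of $H_0$, and let $B^0$
be that of $H_1$ divided by its largest eigenvalue.

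Let $v_0$ and $n$ be the unit vectors along $q_1$ and $q_2$. Then (R1) and (R2)
hold with $b=\tilde\kappa n$, where $\tilde\kappa=\kappa(1+O(\kappa))$. The
matrix $M=I-A^0$ satisfies
\begin{equation}\label{M}
y^TMy\geq|y|^2\qquad\text{for }y\perp v_0 .
\end{equation}
Hence $\alpha(\Pi_0A^0)\leq0$. The second derivative in (R3) is
$2b^TM^{-1}b>0$, with the inverse taken on $v_0^\perp$. Thus $(A^0,B^0)$ is a
reference system.

We claim that, if $\kappa$ is small enough, then for all real $h$
\begin{equation}\label{global}
\phi_0(h)\geq1+cw(h),\qquad |e^{hB^0}v_0|^2\geq1+cw(h).
\end{equation}
Put $y(h)=\int_0^he^{\tau B^0}n\,d\tau$ and
$z(h)^T=\int_0^hn^Te^{-\tau B^0}d\tau$. By (R1),
$e^{hB^0}v_0=v_0+\tilde\kappa y$ and
$v_0^Te^{-hB^0}=v_0^T-\tilde\kappa z^T$, and therefore
\[
\phi_0-1=\tilde\kappa^2z^TMy,\qquad
|e^{hB^0}v_0|^2-1=\tilde\kappa^2\Big(|y|^2+2\int_0^hn^Ty(\tau)\,d\tau\Big).
\]
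By the argument for (\ref{expB}), setting $\kappa=0$ in $y$ and $z$ changes the
two coefficients of $\tilde\kappa^2$ by $O(\kappa)w$, with a constant
independent of $\kappa$. Write $m=\cosh h-1$. At $\kappa=0$ both vectors lie
in the second mode, where $y=(\sinh h+2m,\,3m)$ and $z=(\sinh h-2m,\,m)$. The
first coefficient is
\[
(\sinh h-m)^2+6m^2 .
\]
The second is
\[
(\sinh h+2m)^2+9m^2+2m+4\int_0^hm(\tau)\,d\tau\ \geq\ (\sinh h+2m)^2+5m^2,
\]
because $4|h|m\leq4m\sqrt{2m}\leq2m+4m^2$. Both resulting forms are positive
definite in $(\sinh h,m)$, and $w=2\sinh^2h$. This proves (\ref{global}).

Fix such a $\kappa$. Take it small enough that $H_0$ is also positive on the
eigenvectors of $B^0$ for $\pm1$, as it is at $\kappa=0$.

\begin{theorem}\label{strong}
For every $N\geq2$ there are $\mu>1$, $R_0>0$ and an open dense subset of a
neighborhood of this reference system, all of whose members have the following
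properties.
\begin{enumerate}
\item $\Reach(T)=G$ for every $T>0$.
\item For every target and all sufficiently large $T$ there is a trapping basin
$\Omega$ containing $\mathcal B=\{u:\|u-u_*\|_2\leq R_0\}$, with
\[
\inf_\Omega\J\geq\tfrac12e^{2\lambda T},\qquad
\inf_{\partial\Omega}\J\geq\mu\sup_{\mathcal B}\J .
\]
\end{enumerate}
\end{theorem}

\pf
We begin with the basin. Since $v_0^T[A^0,B^0]=b^TM$ and
$[A^0,B^0]v_0=-Mb$, equations (\ref{est1}), (\ref{est2}), (\ref{f}) and
(\ref{eta}) give
\begin{align*}
f-\lambda-\eta^T\dot\eta={}&\phi_0(h)-1+h\,b^TM\eta+h\,\eta^TMb+\eta^TM\eta\\
&+O\big((\eps+|\eta|)(w+|\eta|^2)\big).
\end{align*}
Near $h=0$ we have $\phi_0-1=h^2b^TMb+O(|h|^3)$, so the quadratic part is
$(hb+\eta)^TM(hb+\eta)$. The vector $\eta$ is orthogonal to $v_0$ and $b$ up to
$O(\eps|\eta|)$. By (\ref{M}), the quadratic part is at least
$c(h^2+|\eta|^2)$. It dominates the remainder for $|h|\leq h_0$, if $h_0$,
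$\delta$ and $\eps$ are small. For $|h|\geq h_0$, we have $\phi_0-1\geq cw$,
and all other terms are $O(\delta+\eps)w$. Decreasing $\delta$ and $\eps$, we
obtain
\begin{equation}\label{storage}
f-\lambda-\eta^T\dot\eta\geq cw(h)\qquad
\text{for all }h\text{ and all }|\eta|<\delta .
\end{equation}

The same division of cases bounds the last factor in (\ref{rep}). For small
$h$,
\[
\ell e^{hB}\xi=1+\tfrac12h^2\,\ell B^2\xi+O(|h|^3)\geq1,
\]
so $|e^{hB}\xi|\geq1-C\eps$. For the remaining $h$, (\ref{expB}) and
(\ref{global}) give $|e^{hB}\xi|\geq1$ if $\delta$ and $\eps$ are small.

Now fix $L>0$ so small that Lemma \ref{action} applies with $\chi=1$.
Integrating (\ref{storage}) from $\eta(0)=0$ yields
\[
\|S_u(T)\|\geq(1-C\eps)\,e^{\lambda T+cE(u)}\qquad
\text{whenever }E(u)\leq L .
\]
On $\mathcal B$, Lemma \ref{upper} gives
\[
\|S_u(T)\|\leq\big(1+C(\eps+R_0+e^{-\gamma T})\big)e^{\lambda T}.
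\]
Take $\eps$ and $R_0$ small compared with $cL$, and then $T$ large. The
contribution of $W$ is negligible relative to $e^{\lambda T}$. As in Theorem
\ref{basin}, connectedness gives $\mathcal B\subset\Omega$, and the second
assertion follows with $\mu=e^{cL}$.

For the first assertion, let $V_1$ be the symplectic plane spanned by the
eigenvectors of $B$ for $\pm1$. Choose canonical coordinates $Q,P$ along these
eigenvectors, and let $V_2$ be the symplectic complement. Write
\[
H_0=H_{11}(Q,P)+Q\zeta+P\zeta'+H_{22},
\]
where $\zeta,\zeta'$ are linear forms on $V_2$ and $H_{22}$ is a quadratic form
on $V_2$. We require the rank condition, and that $\zeta$ be cyclic for the
action of $B$ on $V_2^*$. Cyclicity is an open condition. It is also dense,
since we can perturb $B$ to have distinct eigenvalues and then vary $\zeta$
freely by changing $H_0$.

We apply Property \ref{wedge}. As $h\to\pm\infty$, the elements
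$e^{-2|h|}(A_h,1)\in\mathfrak w$ converge to positive multiples of $(Q^2,0)$
and $(P^2,0)$, because $H_0$ is positive on both eigenvectors. The flow of
$Q^2+P^2$ is periodic, so $(-Q^2-P^2,0)\in\mathfrak w$. It follows that
$Q^2,P^2\in\mathfrak z$, and hence $\spl(V_1)\subset\mathfrak z$.

Subtract $(H_{11},0)$ from $(H_0,1)$, substitute
$(Q,P)\mapsto\pm(jQ,P/j)$, divide by $j$, and let $j\to\infty$. This gives
$Q\zeta\in\mathfrak z$. Repeated brackets with $B$ give $Q\zeta_1$ for all
$\zeta_1\in V_2^*$, and brackets with $P^2$ give all $P\zeta_2$. Finally,
\[
\{Q\zeta_1,P\zeta_2\}=\zeta_1\zeta_2+\{\zeta_1,\zeta_2\}QP .
\]
Thus $\mathfrak z=\spl(2N,\R)$, and $G\times\{0\}\subset\overline\Sigma$. The
interior $\Sigma^\circ$ accumulates at $(I,0)$. By appending free evolution we
see that it meets $G\times\{T\}$ for every $T>0$. Property \ref{interior} now
gives $\Reach(T)=G$. \done

For large $T$, Corollary \ref{minima} holds for these basins with the same
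proof.

\subsection{Several control fields}

A second field changes the picture. The next statement combines the theorem of
\cite{WCR} with a standard path-lifting idea; see \cite{DR} for stronger
lifting results. We include it to show that an open set of trapped systems
requires exactly one field.

\begin{proposition}
Consider $\dot S=(A+\sum_{j=1}^mu_jB_j)S$. If $B_1,\dots,B_m$ generate
$\spl(2N,\R)$, as they generically do when $m\geq2$, there is no trapping basin
for any $W$ or $T$.
\end{proposition}

\pf
Fix a field $u$ and a number $d>\J(u)$. The function $\|S-W\|^2$ is proper on
$G$, so each component of $\{\|S-W\|^2<d\}$ contains a local minimum. By
Property \ref{kinematic} this set is connected. The Chow--Rashevskii theorem
\cite{Jurdjevic} gives a curve in it from $S_u(T)$ to $W$ that solves
$\dot Y=\sum_j\omega_jB_jY$ on $[0,1]$, with $\omega$ piecewise constant.

For $0\leq\theta\leq1$, add to $u$ the pulse
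$\tau^{-1}\omega((t-T+\tau)/\tau)$ on $[T-\tau,\,T-\tau+\theta\tau]$. This
defines a continuous path of fields. Its final propagators converge to
$Y(\theta)$ uniformly in $\theta$ as $\tau\to0$. Hence $u$ is joined to fields
of arbitrarily small cost by paths on which $\J<d$. A field below the rim of a
trapping basin cannot have this property for every $d>\J(u)$. \done

\section{Example}

Let $W$ be the SUM gate,
$(q_1,q_2,p_1,p_2)\mapsto(q_1,q_1+q_2,p_1-p_2,p_2)$, and take
\[
H_0=\tfrac12(p_1^2-q_1^2)+\tfrac12(q_2^2+5p_2^2),\qquad
H_1=q_1p_1-\tfrac32(q_2^2+p_2^2)+\kappa q_1q_2 .
\]
The field squeezes an inverted oscillator, shifts the phase of a stable one,
and couples the two weakly. The operator ${\rm ad}\,A$ has the eight distinct
nonzero eigenvalues $\pm2$, $\pm2i\sqrt5$ and $\pm1\pm i\sqrt5$. For
$\kappa\neq0$, $H_1$ has a nonzero component in each of their eigenspaces. The
complexified algebra generated by $A$ and $B$ therefore contains every root
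vector, and the rank condition holds.

At $\kappa=0$, conditions (\ref{H1}) and (\ref{H2}) hold with $u_1=1$. For all
$\kappa$ the drift is uncoupled and $v_0^TBv_0=0$, so $u_*=0$ and $\lambda=1$
exactly.

Fix a small $\kappa\neq0$. For all large $T$, some field produces the SUM gate
exactly. Yet every continuous descent from a field of fluence at most
$c\log(1/|\kappa|)$ keeps an error of at least $ce^{2T}$. This includes
descent from the zero field. It remains true if the error is allowed to rise to
any level below $c|\kappa|^{-a}$ times its initial value.

The same obstruction affects the quantum transition probability. The squared
overlap of the states obtained by applying the Gaussian gates $S$ and $W$ to
the vacuum is
\[
F=\prod_{j=1}^2\frac{2}{d_j+d_j^{-1}},
\]
where $d_1\geq d_2\geq1$ are the two largest singular values of $W^{-1}S$. At
$u=0$ we have $d_1\leq Ce^T$ and $d_2\leq C$, so $F\geq ce^{-T}$. By
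(\ref{lower}), $F\leq Ce^{-T-E(u)}$ whenever $E(u)\leq L$. For small $\kappa$
and large $T$, the set $\Omega$ is therefore also a trapping basin for $1-F$.

\section{Conclusion}

The absence of false minima on the symplectic group does not pass to the
landscape over control fields, even generically. For two or more modes driven
by one field, an open set of fully controllable systems has trapping basins for
all targets at all sufficiently long times. Longer pulses, finer
discretization and small changes of the Hamiltonians do not remove them. A
generic second field does.

The proof uses exponential growth, so it makes no claim about finite-level
quantum systems. It also leaves open the single-mode case, the number of
basins, and the fate of particular algorithms started above the rim.

\appendix
\section{Proof of Lemma \ref{criterion}}

Order the eigenvalues of a symplectic matrix so that
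$|\mu_1|\geq\dots\geq|\mu_{2N}|$, and fix $k$.

\emph{Step 1. Some element of $\Gamma^\circ$ has $|\mu_k|=|\mu_{k+1}|$.}
Otherwise $\mu_1\cdots\mu_k$ is a continuous, real, nonvanishing function on
$\Gamma^\circ$. It is negative at any $S\in\Gamma^\circ$ sufficiently close to
$S_k$, and positive at $S^2$. If $S=S_u(T)$, the path $S_u(t)S$ joins these
two points inside $\Gamma^\circ$. This is a contradiction.

\emph{Step 2. The element can be made diagonal.} Let $S=S_{\rm e}S_{\rm h}
S_{\rm n}$ be its Jordan decomposition into commuting elliptic, hyperbolic and
unipotent factors. The centralizer of $S_{\rm e}S_{\rm h}$ is reductive. By
the Jacobson--Morozov theorem, $\log S_{\rm n}$ is zero or lies in a copy of
${\rm sl}(2,\R)$ in its Lie algebra. Nilpotent elements of ${\rm sl}(2,\R)$
are limits of elliptic ones. So $\Gamma^\circ$ contains $S_{\rm h}R$ for some
elliptic $R$ commuting with $S_{\rm h}$.

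Elements of finite order are dense in the compact abelian group generated by
$R$. Hence a power of $S_{\rm h}$ lies in $\Gamma^\circ$. After a further small
perturbation, $\Gamma^\circ$ contains a matrix which in some symplectic basis
is
\[
D={\rm diag}(d_1,\dots,d_N,d_1^{-1},\dots,d_N^{-1}),\qquad
d_1\geq\dots\geq d_N\geq d_{N+1}:=1,
\]
where $d_k=d_{k+1}$ and all other inequalities are strict.

\emph{Step 3. $\Gamma$ is transitive on flags.} Let $\mathcal F$ be the compact
manifold of complete isotropic flags $F_1\subset\dots\subset F_N$. A
\emph{$k$-circle} is the set of flags obtained from a given one by varying only
$F_k$. Let $\mathcal C$ be a minimal nonempty closed $\Gamma$-invariant subset
of $\mathcal F$. It has interior, because orbits of $\Gamma^\circ$ are open.

For $F$ in an open dense set, $D^iF_j$ tends to the span of the first $j$ basis
vectors for every $j\neq k$. Thus $\mathcal C$ meets the $k$-circle $O$ through
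the coordinate flag. The matrix $D$ fixes $O$ pointwise, and a copy of
${\rm SL}(2,\R)$ in $G$ acts transitively on $O$. Since $D\in\Gamma^\circ$,
the set $\mathcal C\cap O$ is invariant under a neighborhood of the identity
in that copy. Hence $O\subset\mathcal C$.

The flags whose $k$-circles lie in $\mathcal C$ now form a nonempty closed
invariant subset of $\mathcal C$, which by minimality is all of $\mathcal C$.
This holds for every $k$. By the Bruhat decomposition, any two flags are joined
by a chain of such circles, so $\mathcal C=\mathcal F$. Every orbit $\Gamma F$
is therefore dense. It meets the open set $(\Gamma^\circ)^{-1}F'$ for each flag
$F'$, which proves transitivity.

\emph{Step 4. $\Gamma=G$.} Perturb $D$ within $\Gamma^\circ$ so that
$d_1>\dots>d_N>1$. Let $F$ be the coordinate flag, and choose $S\in\Gamma$ with
$SF=JF$. Then $S=JY$, where $Y$ fixes $F$. So $Y$ is upper triangular when the
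basis is ordered by decreasing eigenvalues of $D$. Since $DJ=JD^{-1}$,
\[
D^iSD^i=JD^{-i}YD^i\longrightarrow Z=JY_0\in\overline\Gamma,
\]
where $Y_0$ is the diagonal part of $Y$ and is symplectic. We have $Z^2=-I$,
so $Z^{-1}=Z^3\in\overline\Gamma$ and $D^{-1}=ZDZ^{-1}\in\overline\Gamma$. By
Property \ref{interior}, $I=D^{-1}D\in\Gamma^\circ$. Since $G$ is connected,
$\Gamma=G$. \done

\begin{thebibliography}{99}
\bibitem{RHR} H. Rabitz, M. Hsieh and C. Rosenthal, Science {\bf 303}, 1998
(2004).
\bibitem{WCR} R. Wu, R. Chakrabarti and H. Rabitz, \emph{Critical topology for
optimization on the symplectic group}, arXiv:0708.3822; J. Optim. Theory Appl.
{\bf 145}, 387 (2010).
\bibitem{WCR2} R. Wu, R. Chakrabarti and H. Rabitz, Phys. Rev. A {\bf 77},
052303 (2008).
\bibitem{JoeWong} C. Joe-Wong et al., \emph{Topology of classical molecular
optimal control landscapes in phase space}, arXiv:1108.3806.
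\bibitem{PT} A. N. Pechen and D. J. Tannor, Phys. Rev. Lett. {\bf 106}, 120402
(2011).
\bibitem{FS} P. de Fouquieres and S. G. Schirmer, \emph{Quantum control
landscapes: a closer look}, arXiv:1004.3492.
\bibitem{WHR} R. Wu, M. Hsieh and H. Rabitz, \emph{The role of controllability
in optimizing quantum dynamics}, arXiv:0910.4702.
\bibitem{RRW} B. Russell, H. Rabitz and R. Wu, \emph{Quantum control landscapes
are almost always trap free}, arXiv:1608.06198.
\bibitem{Zhdanov} D. V. Zhdanov, J. Phys. A {\bf 51}, 508001 (2018).
\bibitem{RR} B. Russell and H. Rabitz, \emph{Common foundations of optimal
control across the sciences: evidence of a free lunch}, arXiv:1611.09406.
\bibitem{BK} B. Bonnard and I. Kupka, Forum Math. {\bf 5}, 111 (1993).
\bibitem{Goh} B. S. Goh, SIAM J. Control {\bf 4}, 309 (1966).
\bibitem{Willems} J. C. Willems, Arch. Rational Mech. Anal. {\bf 45}, 321
(1972).
\bibitem{JK} V. Jurdjevic and I. Kupka, Ann. Inst. Fourier {\bf 31}(4), 151
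(1981).
\bibitem{SMT} L. A. B. San Martin and P. A. Tonelli, Semigroup Forum {\bf 50},
59 (1995).
\bibitem{JS} V. Jurdjevic and H. J. Sussmann, J. Differential Equations
{\bf 12}, 313 (1972).
\bibitem{Jurdjevic} V. Jurdjevic, \emph{Geometric Control Theory} (Cambridge
University Press, 1997).
\bibitem{Kuranishi} M. Kuranishi, Nagoya Math. J. {\bf 2}, 63 (1951).
\bibitem{Genoni} M. G. Genoni, A. Serafini, M. S. Kim and D. Burgarth,
\emph{Dynamical recurrence and the quantum control of coupled oscillators},
arXiv:1110.5584.
\bibitem{DR} J. Dominy and H. Rabitz, J. Math. Phys. {\bf 53}, 082201 (2012).
\end{thebibliography}

\end{document}
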